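# Constant-Factor Approximation of Nonconvex Low-Rank Representation by Monotone Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-Rank Representation (LRR) with a Schatten-$p$ penalty and an $\ell_{2,q}$ loss is nonconvex when $p<1$ or $q<1$. Iteratively Reweighted Least Squares (IRLS) is then only known to reach a stationary point. This work asks how close to the global minimum reweighted least squares can come on an arbitrary input. For all $0<p,q<2$, we give a deterministic IRLS algorithm whose output is within a factor $C_p$ of the global minimum. The factor depends on $p$ alone, and no assumption is made on the data. The algorithm solves $O_p(r)$ weighted least squares problems, where $r$ is the rank of the data, and logarithmically many more. The guarantee extends to arbitrary dictionaries and concave column losses. Conversely, whenever $\min\{p,q\}<1$, it is NP-hard to approximate LRR within some constant factor larger than one.

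## I. Introduction

Models that combine a low rank penalty with a column sparse loss are widely used for subspace segmentation and outlier detection. Nonconvex penalties are often preferred in them, since they follow rank and sparsity more closely. Many such models have the form

$$\min_{Z\in\mathbb R^{m\times n}}\ \mathcal J(Z)=\|Z\|_{S_p}^p+\sum_{i=1}^n g_i\big(\|X_i-AZ_i\|^2\big).\tag{1}$$

Here $X\in\mathbb R^{d\times n}$ is the data and $A\in\mathbb R^{d\times m}$ is a dictionary, both nonzero. Each $g_i$ is a concave increasing bijection of $[0,\infty)$, and $\|Z\|_{S_p}^p=\sum_j\sigma_j^p(Z)$ with $0<p<2$. We write $M_i$ for the $i$-th column of $M$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathcal J^*$ for the minimum in (1).

Two representative cases are the nonconvex forms of LRR [1], [2] and Outlier Pursuit [3]:

$$\text{LRR:}\qquad \min_Z\ \|Z\|_{S_p}^p+\lambda\|XZ-X\|_{2,q}^q,\tag{2}$$

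$$\text{Outlier Pursuit:}\qquad \min_Z\ \|Z\|_{S_p}^p+\lambda\|Z-X\|_{2,q}^q,\tag{3}$$

where $\|M\|_{2,q}^q=\sum_i\|M_i\|^q$, $0<q<2$ and $\lambda>0$.

Lu, Lin and Yan [1] solve a smoothed form of (2) by IRLS, with one weight matrix for each term. They show that limit points are stationary, and hence globally optimal if $p,q\ge1$. We ask what can be guaranteed about the *global* minimum for the remaining exponents.

### A. Related Works

Matrix IRLS goes back to [4], [5]. Its known guarantees beyond stationarity need convexity or conditions on the input. Global linear rates hold for the nuclear norm under a null space property [6]. Fast local convergence holds for nonconvex penalties under measurement assumptions [7], [8]. Global convergence holds for robust subspace recovery under conditions on the inliers and outliers [9].

Exact solutions or reductions are available when the loss is unitarily invariant [10], [11], which the $\ell_{2,q}$ loss is not.

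The closest worst-case results concern a rank constraint. For rank $k$ and $1\le q<2$, Clarkson and Woodruff [12] give a $(1+\epsilon)$-approximation in time exponential in $\mathrm{poly}(k/\epsilon)$. They also give bicriteria algorithms and prove NP-hardness of a $(1+1/\mathrm{poly}(d))$-approximation. Bhaskara and Kumar [13] give bicriteria algorithms with outliers. These methods control the dimension of a subspace, but not the singular values of a coefficient matrix. We know of no earlier dimension-free approximation guarantee for (2) or (3) in the nonconvex range.

We borrow several ideas. Charging a shared cost to growing budgets comes from primal-dual algorithms [14], and monotone reweighting was used for regression in [15]. The first part of Lemma 1 is the matrix arithmetic-geometric mean inequality, proved as in [16]. Lemma 2 adapts the perturbation determinant method behind Matsaev's theorem [17]. Forcing coordinate subspaces by nearly orthonormal points, as in Lemma 4, follows [12].

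### B. Contributions

- We propose a monotone IRLS algorithm for (1), in which each column has a budget that never decreases.
- We prove that its output satisfies $\mathcal J(Z)\le C_p\mathcal J^*$ on every input. The constant does not depend on the dimensions, the data, the dictionary or the losses.
- We prove that (2) has no polynomial time approximation scheme when $\min\{p,q\}<1$, unless P = NP.

## II. Nonconvex Low Rank Representation

Two simple approaches to (2) fail by unbounded factors.

First, local optimality is not enough. For $X=1$ the objective is $|z|^p+\lambda|1-z|^q$. If $p<1$, then $z=0$ is a local minimizer however large $\lambda$ is. If $q<1$, then $z=1$ is a local minimizer however small $\lambda$ is.

Second, projecting the data onto a subspace is not enough. Let $X=(1,\delta,\dots,\delta)$ have $N$ small entries, where $\delta=N^{-s}$ with $1/2<s<1/q$, and let $\lambda=1/(N\delta^q)$. Both projections cost at least $1$. Fitting only the small entries costs at most $(\delta\sqrt N)^p+\lambda$, which tends to $0$.

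We now describe the weights. Throughout, $a=p/(2-p)$. Let $W\succ0$ have eigenvalues $w_1\ge w_2\ge\cdots$. Horn's inequality $\sum_{j\le k}\sigma_j^p(MN)\le\sum_{j\le k}\sigma_j^p(M)\sigma_j^p(N)$ [18] and Young's inequality give

$$\|Z\|_{S_p}^p\le\frac p2\|W^{-1/2}Z\|_F^2+\Big(1-\frac p2\Big)\sum_{j\le\operatorname{rank}Z}w_j^a.\tag{4}$$

Taking $W=(ZZ^T+\mu^2I)^{1-p/2}$ and $\mu\to0$ yields the standard formula

$$\frac2p\|Z\|_{S_p}^p=\inf_{W\succ0}\ \operatorname{Tr}(Z^TW^{-1}Z)+\frac1a\operatorname{Tr}W^a.\tag{5}$$

For the loss, give column $i$ a *budget* $b_i>0$ and set $\nu_i=g_i^{-1}(b_i)/b_i$. Since $g_i^{-1}$ is convex and vanishes at $0$, $\nu_i$ is nondecreasing in $b_i$. Hence, for $x\ge0$,

$$x/\nu_i\le b_i\iff g_i(x)\le b_i\quad\Longrightarrow\quad x/\nu_i\le g_i(x).\tag{6}$$

## III. Monotone IRLS Algorithm

Given $W$ and the budgets, the least squares step computes

$$c_i=\min_z\ z^TW^{-1}z+\frac{\|X_i-Az\|^2}{\nu_i},\qquad Z_i=WA^T(AWA^T+\nu_iI)^{-1}X_i,\tag{7}$$

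where $Z_i$ is the minimizer. With $D=\operatorname{Diag}(\nu_i)$, this is the Sylvester-type equation $W^{-1}Z+A^T(AZ-X)D^{-1}=0$. It is the step of [1] with the low rank weight moved to the left.

For the initialization, let $r=\min\{n,\operatorname{rank}A\}$ and

$$L=\max_i\ \min\Big\{\Big(\frac{\|X_i\|}{2\|A\|}\Big)^p,\ g_i\Big(\frac{\|X_i\|^2}4\Big)\Big\}.$$

One of $AZ_i$ and $X_i-AZ_i$ has norm at least $\|X_i\|/2$, so $0<L\le\mathcal J^*$.

> **Algorithm 1: Solving Problem (1) by Monotone IRLS**
>
> **Input:** $A$, $X$, $p$, $g_1,\dots,g_n$.
>
> **Initialize:** $b_i=g_i(\|X_i-AA^\dagger X_i\|^2)+L/n$, $\ \omega=\omega_0=\max\{n\|A^\dagger X\|^2/L,\ (\sum_ib_i)^{1/a}\}$, $\ W=\omega I$.
>
> **Repeat** the following, recomputing $Z$ by (7) after each promotion or cooling.
>
> 1. *Promotion.* While $W$ has a unit eigenvector $v$, with eigenvalue $w$, such that $\|Z^Tv\|^2>w^{1+a}$, set $W\leftarrow W+wvv^T$.
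> 2. If $r\omega^a\le\sum_ib_i$, return $Z$.
> 3. *Cooling.* Let $\Pi$ be the orthogonal projector onto $\ker(W-\omega I)$. Set $b_i\leftarrow b_i+\|\Pi Z_i\|^2/\omega$ for all $i$. Then set $W\leftarrow W-\frac\omega2\Pi$ and $\omega\leftarrow\omega/2$.

All eigenvalues of $W$ lie in $\{\omega,2\omega,4\omega,\dots\}$, and the test in step 1 needs one leading singular vector per eigenspace. The floor $\omega$ acts as the smoothing parameter. Lowering it makes the coefficients more expensive, and each column *pays* for its own increase by enlarging its budget. A column that keeps paying receives a large $\nu_i$ and is gradually treated as an outlier.

## IV. Algorithmic Analysis

We first state two lemmas on the least squares step. Define linear maps column by column:

$$\mathcal T_W(M)_i=W^{1/2}A^T(AWA^T+\nu_iI)^{-1}AW^{1/2}M_i,$$

$$\mathcal B_W(F)_i=\sqrt{\nu_i}\,W^{1/2}A^T(AWA^T+\nu_iI)^{-1}F_i.$$

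For any decomposition $X=AZ^*+E^*$, the solution of (7) satisfies

$$W^{-1/2}Z=\mathcal T_W(W^{-1/2}Z^*)+\mathcal B_W(E^*D^{-1/2}).\tag{8}$$

**Lemma 1.** *For $1\le s\le\infty$, $\|\mathcal B_W(F)\|_{S_s}\le\frac12\|F\|_{S_s}$. If $W\succeq\omega I$, the map $\Delta=\sqrt\omega\,W^{-1/2}\mathcal B_W-\mathcal B_{\omega I}$ satisfies*

$$\|\Delta(F)\|_{S_1}\le\|F\|_{S_1},\qquad\|\Delta(F)\|_F^2\le\tfrac14\|F\|^2\log\det(W/\omega).$$

The map $\mathcal T_W$ is a contraction in the Frobenius norm. However, it can approximate triangular truncation, so it has no dimension-free bound on $S_p$ for $p\le1$. The next lemma replaces such a bound. Let

$$\tau_\gamma(M)=\sum_j(\sigma_j(M)-\gamma)_+^{5/3}.$$

**Lemma 2.** *There is an absolute constant $C$ such that, for all $\gamma>0$ and $H=\mathcal T_W(M)$,*

$$\|H\|_{S_{5/3}}^{5/3}\le C\,\tau_\gamma(H)+C\gamma^{5/3}\sum_j\log\big(1+\sigma_j(M)/\gamma\big).$$

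Let $B$ be the final value of $\sum_ib_i$. Give a promotion from $w$ to $2w$ the *price* $\theta=(2w)^a$, and let $\Theta$ be the sum of all prices.

**Theorem 1.** *Algorithm 1 has the following properties:*

1. *$c_i\le b_i$ always holds, a cooling at most doubles $b_i$, and $\Theta\le2^{a+1}B$.*
2. *There are at most $2^{a+2}r$ promotions and $\lceil\log_2(\omega_0(r/L)^{1/a})\rceil$ coolings. For LRR there are at most $\lceil\frac2p\log_2(n/L)\rceil$ coolings.*
3. *The output satisfies $\mathcal J(Z)\le(2+2^{a+1})B$.*

**Theorem 2.** *For every $0<p<2$ there is a constant $C_p$ such that, on every instance of (1), the output of Algorithm 1 satisfies*

$$\mathcal J(Z)\le C_p\,\mathcal J^*.$$

Theorem 2 covers (2) and (3) uniformly in $q$ and $\lambda$. It also covers the losses $\log(1+x/\mu^2)$ and $(x+\mu^2)^{q/2}-\mu^q$, with arbitrary positive column weights.

Unlike the descent argument in [1], the proof compares every payment with a global minimizer through (8). By Lemma 2, the large singular values of that minimizer contribute only logarithmically at each scale. This makes the payments summable over all scales for every $p>0$.

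## V. Hardness of Approximation

In this section we show that the factor cannot be made arbitrarily close to one. The first lemma says that LRR can simulate the problem

$$V=\min_{Y,Z}\ \frac2p\big\|[Y,Z]\big\|_{S_p}^p+\alpha\|A_0(I-Y)\|_F^2+\lambda_0\|A_0(Z-H)\|_{2,q}^q.\tag{9}$$

**Lemma 3.** *Fix $p,q\in(0,2)$ and $\alpha,\lambda_0,C,\eta>0$. There is $\epsilon>0$ with the following property. Let $A_0\in\mathbb Q^{m\times m}$ be diagonal and $H\in\mathbb Q^{m\times N}$, with $m\le CN$ and $\|A_0\|,\|A_0^{-1}\|,\|H\|\le C$. One can construct in polynomial time a rational instance of (2) such that any $(1+\epsilon)$-approximation of its minimum determines $V$ within $\eta N$.*

**Lemma 4.** *Let $\Gamma$ be the adjacency matrix of a cubic graph on $N$ vertices, and let $x_1,\dots,x_N$ have Gram matrix $I+\varepsilon\Gamma$. Put $\Phi(U)=\dim U+\sum_v\operatorname{dist}(x_v,U)^q$, where $0<q<2$. As $\varepsilon\to0$, uniformly in the graph,*

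$$\min_{U\text{ subspace}}\Phi(U)=N-\tfrac q2\varepsilon^2\operatorname{MaxCut}(\Gamma)+o(\varepsilon^2)N.$$

**Theorem 3.** *Fix $p,q\in(0,2)$ with $\min\{p,q\}<1$. There is $\epsilon>0$ such that approximating the minimum of (2) within a factor $1+\epsilon$ is NP-hard.*

## VI. Conclusions and Future Work

Outside the convex range, reweighted least squares approximates LRR within a constant factor, and some constant loss is unavoidable unless P = NP. The guarantee concerns the objective value, and the iteration counts assume exact arithmetic. We have not evaluated the algorithm experimentally.

The constant $C_p$ is not optimized, and our bound diverges as $p\to0$ or $p\to2$. It would be interesting to find a small constant valid for all $p$. Entrywise losses are another open direction, since our proof needs a single weight per column.

## Appendix

### A. Proof of Lemma 1

**Proof.** Let $AW^{1/2}=U\Sigma V^T$ be a compact SVD. Then $\mathcal B_W(F)=V(\Omega\circ U^TF)$, where $\circ$ is the entrywise product and

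$$\Omega_{li}=\frac{\sigma_l\sqrt{\nu_i}}{\sigma_l^2+\nu_i}=\frac12\int_{\mathbb R}\sigma_l^{\mathrm i\xi}\,\nu_i^{-\mathrm i\xi/2}\,\frac{d\xi}{2\cosh(\pi\xi/2)}.$$

The measure has mass one. So $2\,\Omega\circ U^TF$ is an average of matrices obtained from $U^TF$ by multiplying on both sides by unitaries. This proves the first claim, and the $S_1$ bound for $\Delta$ follows.

Fix a column $i$. Let $Q=AWA^T+\nu_iI$ and $Q_0=\omega AA^T+\nu_iI$. Since $\omega AA^T\preceq Q_0\preceq Q$,

$$\|\Delta(F)_i\|^2\le\nu_iF_i^T(Q^{-1}-Q_0^{-1})Q_0(Q^{-1}-Q_0^{-1})F_i\le\nu_iF_i^T(Q_0^{-1}-Q^{-1})F_i.$$

Put $W_s=\omega I+s(W-\omega I)$ and $h(s)=\sum_i\nu_iF_i^T(AW_sA^T+\nu_iI)^{-1}F_i$. Then $\|\Delta(F)\|_F^2\le h(0)-h(1)$. With $K_s=\mathcal B_{W_s}(F)$,

$$-h'(s)=\operatorname{Tr}\big(K_s^TW_s^{-1}(W-\omega I)K_s\big)\le\tfrac14\|F\|^2\,\frac d{ds}\log\det W_s.$$

Integration over $[0,1]$ completes the proof. ∎

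### B. Proof of Lemma 2

**Proof.** Let $S=W^{1/2}A^TAW^{1/2}$. Then $H_i=S(S+\nu_iI)^{-1}M_i$, that is, $S(M-H)=HD$. Therefore

$$H^T(M-H)=D^{-1}(M-H)^TS(M-H)$$

has real nonnegative eigenvalues. Let $P=H^TH$ have eigenvalues $\lambda_j$, and let $\zeta=\rho e^{\mathrm i\pi/3}$ with $\rho>0$. Since $\operatorname{Re}\zeta>0$,

$$1\le\big|\det\big(I+\zeta H^T(M-H)\big)\big|=|\det(I-\zeta P)|\,\big|\det\big(I+\zeta(I-\zeta P)^{-1}H^TM\big)\big|.$$

We have $|1-\zeta\lambda|^2=1-\rho\lambda+\rho^2\lambda^2\ge\rho\lambda$, so $\|\zeta(I-\zeta P)^{-1}H^T\|\le\sqrt\rho$. Set $u(x)=\log(1-x+x^2)$. Weyl's inequality $|\det(I+N)|\le\prod_j(1+\sigma_j(N))$ [18] gives, for $\rho\ge1$,

$$-\sum_ju(\rho\lambda_j)\le2\sum_j\log\big(1+\sqrt\rho\,\sigma_j(M)\big)\le2\sqrt\rho\sum_j\log(1+\sigma_j(M)).$$

Integrate against $\rho^{-11/6}d\rho$ over $[1,\infty)$. With $U(x)=\int_x^\infty u(y)y^{-11/6}dy$, we get

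$$-\sum_j\lambda_j^{5/6}U(\lambda_j)\le6\sum_j\log(1+\sigma_j(M)).\tag{10}$$

The function $U$ is continuous and bounded on $[0,\infty)$. We have $u(y)=\log(1+y^3)-\log(1+y)$, and $\int_0^\infty\log(1+y)y^{-s-1}dy=\pi/(s\sin\pi s)$ for $0<s<1$. Hence

$$U(0)=\frac{6\pi}5\Big(\frac1{\sin(5\pi/18)}-2\Big)<0.$$

Choose $x_0\in(0,1]$ with $U\le U(0)/2$ on $[0,x_0]$. Then (10) implies

$$\sum_j\lambda_j^{5/6}\le C\sum_{\lambda_j>x_0}\lambda_j^{5/6}+C\sum_j\log(1+\sigma_j(M)).$$

Apply this to $\sqrt{x_0}\,M/(2\gamma)$, and use $\sigma\le2(\sigma-\gamma)$ for $\sigma>2\gamma$. ∎

### C. Proof of Theorem 1

**Proof.** Initially, taking $z=A^\dagger X_i$ in (7) and using (6) gives $c_i\le b_i$.

A cooling adds $\Pi/\omega$ to $W^{-1}$ and does not decrease $\nu_i$. Testing (7) with the old $Z_i$ shows that $c_i$ grows by at most the payment $\|\Pi Z_i\|^2/\omega$. So $b_i-c_i$ does not decrease. The payment is at most $Z_i^TW^{-1}Z_i\le c_i\le b_i$.

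A promotion subtracts $vv^T/(2w)$ from $W^{-1}$. It increases no $c_i$, and it lowers $\sum_ic_i$ by at least $\|Z^Tv\|^2/(2w)>w^a/2$. Thus step 1 terminates. Since $\sum_ib_i\ge L$, the test in step 2 succeeds after the stated number of coolings. For LRR, $L\le1$ and $\omega_0=n/L$.

Adding up the increases of $\sum_i(b_i-c_i)$ gives

$$\sum_{\text{promotions}}w^a\le2B,$$

which completes part 1.

Let $\omega$ be the final floor. There are at most $2B/\omega^a$ promotions. If no cooling occurs, then $B\le\omega^a$. Otherwise the last failed test gives $r(2\omega)^a>B/2$. This proves part 2.

By (6) and $c_i\le b_i$, the loss of the output is at most $B$. At any time, the eigenvalues of $W$ above the floor were produced by distinct promotions. Since $\operatorname{rank}Z\le r$, (4) gives

$$\|Z\|_{S_p}^p\le\tfrac p2B+\big(1-\tfrac p2\big)(r\omega^a+\Theta)\le B+\Theta.$$

This proves part 3. ∎

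### D. Proof of Theorem 2

**Proof.** In this proof, $C$ denotes constants that depend only on $p$. By Theorem 1, it suffices to show $B\le C\mathcal J^*$.

Let $Z^*$ be a global minimizer, with singular values $\sigma_j$. Put $E^*=X-AZ^*$ and $\beta_i=g_i(\|E_i^*\|^2)$. Let $F^*$ have columns $\sqrt{\beta_i}\,E_i^*/\|E_i^*\|$, taken as zero when $E_i^*=0$, and let $f_j$ be its singular values. Then

$$\mathcal J^*=\sum_j\sigma_j^p+\sum_jf_j^2.$$

The initial budgets sum to at most $2\mathcal J^*$. A cooling at most doubles $b_i$, so the payments made by column $i$ while $b_i<\beta_i$ sum to at most $2\beta_i$. It remains to bound the other payments.

*Step 1: The state before a cooling.* Fix a cooling, and put $t=\omega^a$ and $Y=W^{-1/2}Z$. No promotion is possible, so each spectral projector $\Pi_w$ of $W$ satisfies $\|\Pi_wY\|^2\le w^a$. Let $\chi=(1-2^{-a})^{-1}$. The eigenspaces with eigenvalue above $w_j$ have total dimension less than $j$. Summing over the other eigenspaces gives

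$$\sigma_j^2(Y)\le\chi w_j^a.\tag{11}$$

Recall that the numbers $w_j^a>t$ are prices of distinct promotions.

Let $I_T$ be the diagonal projector onto $T=\{i:b_i\ge\beta_i\}$. The payment to be bounded is $\|\Pi YI_T\|_F^2$.

Put $F=E^*D^{-1/2}I_T$. By (6), each $F_i$ is $F_i^*$ times a number in $[0,1]$. In particular, $\sigma_j(F)\le f_j$.

Let $\mu=\sqrt{\omega t}$, so that $\mu^p=t$ and $\mu^{2-p}=\omega$. Split the SVD of $Z^*$ as $Z^++Z^-$, where $Z^+$ carries the singular values above $\mu$. By (8),

$$YI_T=H+G+\mathcal B_W(F),\tag{12}$$

where $H=\mathcal T_W(W^{-1/2}Z^+I_T)$ and $G=\mathcal T_W(W^{-1/2}Z^-I_T)$.

Fix $0<\varepsilon\le1/\chi$. In the same way, split $F=F^++F^-$ at the threshold $\sqrt{\varepsilon t}$.

*Step 2: Splitting the payment.* Define

$$\operatorname{cap}(M)=\sum_j\min\{\sigma_j^2(M),t\}=\min_R\big(\|M-R\|_F^2+t\operatorname{rank}R\big).$$

The first form gives $\operatorname{cap}(\Pi M)\le\operatorname{cap}(M)\le t^{1-s/2}\|M\|_{S_s}^s$ for $0<s\le2$. The second gives $\operatorname{cap}(\sum_{l=1}^5M_l)\le5\sum_l\operatorname{cap}(M_l)$.

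Since $\|\Pi Y\|^2\le t$, the payment equals $\operatorname{cap}(\Pi YI_T)$. Since $\sqrt\omega\,\Pi W^{-1/2}=\Pi$,

$$\Pi YI_T=\Pi\big(H+G+\mathcal B_{\omega I}(F)+\Delta(F^+)+\Delta(F^-)\big).$$

Lemma 1 now gives

$$\tfrac15\|\Pi YI_T\|_F^2\le t^{1/6}\|H\|_{S_{5/3}}^{5/3}+\|G\|_F^2+\|\mathcal B_{\omega I}(F)\|_F^2+\sqrt t\,\|F^+\|_{S_1}+\frac{\varepsilon t}4\log\det\frac W\omega.\tag{13}$$

*Step 3: Summing the last four terms.* Write $\sum'$ for a sum over all coolings. The values of $t$ form a geometric sequence, so

$$\sum\nolimits'_{t<x}t^s\le Cx^s\qquad\big(x>0,\ s\in\{\tfrac16,\tfrac12\}\big).\tag{14}$$

Since $\mathcal T_W$ is a Frobenius contraction and $W\succeq\omega I$,

$$\sum\nolimits'\|G\|_F^2\le\sum_j\ \sum\nolimits'_{\omega\ge\sigma_j^{2-p}}\frac{\sigma_j^2}\omega\le2\mathcal J^*.\tag{15}$$

Let $(s_l,u_l)$ be orthonormal eigenpairs of $AA^T$, and put $x_{li}=\omega s_l/\nu_i$. Then

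$$\|\mathcal B_{\omega I}(F)\|_F^2\le\sum_{l,i}\frac{x_{li}}{(1+x_{li})^2}\langle u_l,F_i^*\rangle^2.$$

Budgets never decrease, so each nonzero $x_{li}$ falls by a factor of at least $2$ at every cooling. Since $x/(1+x)^2\le\min\{x,1/x\}$,

$$\sum\nolimits'\|\mathcal B_{\omega I}(F)\|_F^2\le4\|F^*\|_F^2\le4\mathcal J^*.$$

Next, $\|F^+\|_{S_1}\le\sum_{f_j^2>\varepsilon t}f_j$. By (14),

$$\sum\nolimits'\sqrt t\,\|F^+\|_{S_1}\le C\varepsilon^{-1/2}\mathcal J^*.$$

Finally, with $\theta$ running over all prices,

$$t\log\det(W/\omega)\le\frac ta\sum_{\theta>t}\log\frac\theta t\le C\sum_{\theta>t}\sqrt{t\theta}.$$

By (14), the last term of (13) sums to at most $C\varepsilon\Theta$.

*Step 4: Summing the first term.* Let $\gamma=\sqrt{t/\varepsilon}$. The number $\tau_\gamma(M)^{3/5}$ is the $S_{5/3}$ distance from $M$ to the spectral norm ball of radius $\gamma$. Hence (12) and Lemma 1 imply

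$$\tau_{3\gamma}(H)\le3\big(\tau_\gamma(Y)+\tau_\gamma(G)+\tau_\gamma(F)\big).$$

Apply Lemma 2 with threshold $3\gamma$, and use $3\gamma\sqrt\omega\ge\mu$. We obtain

$$t^{1/6}\|H\|_{S_{5/3}}^{5/3}\le Ct^{1/6}\big(\tau_\gamma(Y)+\tau_\gamma(G)+\tau_\gamma(F)\big)+C\varepsilon^{-5/6}\,t\sum_{\sigma_j>\mu}\log\Big(1+\frac{\sigma_j}\mu\Big).$$

We sum these four terms separately.

- Since $\gamma^2\ge\chi t$, (11) gives $\tau_\gamma(Y)\le\sum_{\chi\theta>t/\varepsilon}(\chi\theta)^{5/6}$. By (14), $\sum't^{1/6}\tau_\gamma(Y)\le C\varepsilon^{1/6}\Theta$.
- Since $\gamma^2\ge t$, we have $t^{1/6}\tau_\gamma(G)\le\|G\|_F^2$, and (15) applies.
- We have $\tau_\gamma(F)\le\sum_{f_j^2>t}f_j^{5/3}$. By (14), $\sum't^{1/6}\tau_\gamma(F)\le C\mathcal J^*$.
- If $\sigma_j>\mu$, then $t<\sigma_j^p$ and $t\log(1+\sigma_j/\mu)\le C(t\sigma_j^p)^{1/2}$. By (14), these quantities sum to at most $C\mathcal J^*$.

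Altogether,

$$B\le C\varepsilon^{-5/6}\mathcal J^*+C\varepsilon^{1/6}\Theta.$$

By Theorem 1, $\Theta\le2^{a+1}B$. Choose $\varepsilon$, depending only on $p$, so that the last term is at most $B/2$. Then $B\le C\mathcal J^*$. ∎

### E. Proof of Lemma 3

**Proof.** All parameters below are constants, chosen in the order in which they tend to their limits. All estimates are uniform in $N$. We use the fact that zeroing rows or columns does not increase any singular value.

*Step 1: Removing the quadratic term.* Let $\hat A=\operatorname{Diag}(A_0,\gamma I_m)$. Take the following columns $x_i$, with weights $\lambda_i$:

- $(A_0e_j;Me_j)$ with weight $\bar\lambda=2\alpha M^{2-q}/q$, for $j\le m$;
- $(A_0H_v;0)$ with weight $\lambda_0$, for $v\le N$.

Consider

$$V_1=\min_{\hat Z}\ \frac2p\|\hat Z\|_{S_p}^p+\sum_i\lambda_i\|x_i-\hat A\hat Z_i\|^q.$$

First require the lower block of $\hat Z$ to be zero. A column of the first kind costs $\bar\lambda(M^2+\rho_j^2)^{q/2}$, where $\rho_j$ is the norm of its upper residual. At a minimizer of this problem or of (9), we have $\rho_j\le\|A_0\|$, since otherwise zeroing the column would be better. On that range the cost is $\bar\lambda M^q+\alpha\rho_j^2+O(M^{-2})$. So the restricted minimum is $V+m\bar\lambda M^q+o(1)N$ as $M\to\infty$.

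Now take an unrestricted minimizer, and let $Y'$ be its lower left $m\times m$ block. Comparison with $\hat Z=0$ gives $\|Y'\|_{S_p}^p=O(N)$, independently of $\gamma$. Put $R=\gamma Y'/M$ and $\delta_j=(1-\|e_j-R_j\|^2)_+$. Zeroing the lower block raises the objective by at most $\bar\lambda M^q\sum_j\delta_j^{q/2}$. With $S=\{j:\delta_j>0\}$,

$$\sum_j\delta_j=2\operatorname{Tr}(RI_S)-\|RI_S\|_F^2\le\sum_l\min\{1,2\sigma_l(R)\}\le\Big(\frac\gamma M\Big)^{p/2}\big(m+\|Y'\|_{S_p}^p\big).$$

By Hölder's inequality, the increase is $o(1)N$ as $\gamma\to0$. Thus $V_1=V+m\bar\lambda M^q+o(1)N$.

*Step 2: Removing the dictionary and the weights.* Choose integers $k_i$ with $k_i^{2-q}=(1+o(1))\frac p2\lambda_iK$ as $K\to\infty$. Let $X=[\hat A,X']$, where $X'$ contains $k_i^2$ copies of $\delta x_i/k_i$ for each $i$. Let $\lambda=\delta^{p-q}/K$.

The least Schatten-$p$ norm of a solution of $XZ=Q$ is that of $(XX^T)^{-1/2}Q$. Also,

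$$\hat A\hat A^T\preceq XX^T\preceq(1+O(\delta^2))\hat A\hat A^T.$$

So replacing the dictionary $X$ in (2) by $\hat A$ changes the minimum by a factor $1+O(\delta^2)$. Deleting the data columns $\hat A$ then changes it by at most $\lambda\|\hat A\|_{2,q}^q=O(\delta^{p-q}N/K)$.

For fixed $W$, formula (5) separates the columns. Hence all copies of $\delta x_i/k_i$ may be given the same coefficient, which we write as $\delta\hat Z_i/k_i$. The objective becomes

$$\delta^p\Big(\|\hat Z\|_{S_p}^p+\sum_i\frac{k_i^{2-q}}K\|x_i-\hat A\hat Z_i\|^q\Big).$$

Letting $\delta\to0$ and then $K\to\infty$, the minimum of (2) is $\frac p2\delta^p(V_1+o(1)N)$. We may take $M,\gamma,\delta,\lambda$ rational. Since $V_1=O(N)$, a sufficiently small constant $\epsilon$ proves the lemma. ∎

### F. Proof of Lemma 4

**Proof.** Projecting $U$ onto the span of the $x_v$ does not increase $\Phi$. So we may take the $x_v$ to be the columns of $X=(I+\varepsilon\Gamma)^{1/2}$.

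For a vertex set $S$ with complement $T$, put $Q=I_S\Gamma I_T$. Then $\|Q\|_F^2=\langle Q,\Gamma\rangle=\operatorname{cut}(S)$. If $U=\operatorname{span}\{x_v:v\in S\}$, then $\operatorname{dist}(x_v,U)^2=1-\varepsilon^2\|Q_v\|^2+O(\varepsilon^3)$ for $v\in T$. This gives the upper bound.

For the lower bound, let $P$ project onto an optimal $U$. Put

$$\pi_v=\|Px_v\|^2,\qquad S=\{v:\pi_v>\tfrac12\},\qquad R=PX-XI_S,\qquad\tilde\Gamma=X^{-1}\Gamma.$$

Then $\|R_v\|^2=\min\{\pi_v,1-\pi_v\}$. Since $X$ commutes with $\Gamma$, and $\Gamma$ has zero diagonal, $\operatorname{Tr}(P\Gamma)=\langle R,\tilde\Gamma\rangle$. Also $\sum_v\pi_v=\dim U+\varepsilon\operatorname{Tr}(P\Gamma)$. Therefore

$$\Phi(U)-N=\sum_v\psi(\pi_v)-\varepsilon\langle R,\tilde\Gamma\rangle,\qquad\psi(\pi)=(1-\pi)^{q/2}-(1-\pi).\tag{16}$$

Concavity gives $\psi(\pi_v)\ge c\|R_v\|^2$ with $c=c(q)>0$. Since $\Phi(U)\le N$, it follows that $\|R\|_F^2=O(\varepsilon^2N)$.

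For $v\in T$ we have

$$\psi(\pi_v)\ge(2-q)\varepsilon\langle R_v,Q_v\rangle-(1-\tfrac q2)\varepsilon^2\|Q_v\|^2-O(\varepsilon^4).\tag{17}$$

If $\|R_v\|$ exceeds a large multiple of $\varepsilon$, this follows from $\psi(\pi_v)\ge c\|R_v\|^2$. Otherwise it follows from $\psi(\pi)=(1-\frac q2)\pi+O(\pi^2)$.

Using $RI_T=PXI_T$ and $P^2=P$, we obtain

$$XRI_T=\varepsilon Q+(RI_S)^TXI_T+R^TRI_T.$$

The last two terms have nuclear norms $O(\sum_{v\in S}\|R_v\|)$ and $O(\varepsilon^2N)$. Since $X^{-1}=I+O(\varepsilon)$,

$$\langle RI_T,(2-q)Q-\tilde\Gamma\rangle=(1-q)\varepsilon\operatorname{cut}(S)+O\Big(\sum_{v\in S}\|R_v\|+\varepsilon^2N\Big).$$

Together with (16) and (17), this gives

$$\Phi(U)-N\ge-\tfrac q2\varepsilon^2\operatorname{cut}(S)+\sum_{v\in S}\big(\|R_v\|^q-\|R_v\|^2-C\varepsilon\|R_v\|\big)-O(\varepsilon^3N).$$

Because $q<2$ and $\|R_v\|^2\le\frac12$, each summand is at least $-o(\varepsilon^2)$. ∎

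### G. Proof of Theorem 3

**Proof.** There is $\eta_0>0$ such that estimating the maximum cut of an $N$-vertex cubic graph within $\eta_0N$ is NP-hard [19]. By Lemma 3, it suffices to read off such an estimate from (9). Let $u_v$ and $s_v$ be the unsigned and signed incidence vectors of vertex $v$, for some orientation of the edges. All estimates below are uniform in the graph.

*Case 1: $p<1$.* Let $x_v=(e_v;\xi u_v)/\sqrt{1+3\xi^2}$ with $\xi$ rational. The Gram matrix is $I+\varepsilon\Gamma$, where $\varepsilon=\xi^2/(1+3\xi^2)$. Fix $\xi$ small. By Lemma 4, it suffices to estimate $\min\Phi$ within an arbitrarily small multiple of $N$.

Take $A_0=I$ and $H_v=\delta x_v$. By (5),

$$V=m\alpha+\inf_{W\succ0}\Big\{\sum_j\varphi_\alpha(w_j)+\sum_v\min_z\big(z^TW^{-1}z+\lambda_0\|z-\delta x_v\|^q\big)\Big\},$$

where

$$\varphi_\alpha(w)=\frac{w^a}a-\frac{\alpha^2w}{1+\alpha w}=w^a\Big(\frac1a-\alpha^{1+a}\frac{(\alpha w)^{1-a}}{1+\alpha w}\Big).$$

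Here $a<1$, so $y^{1-a}/(1+y)$ has a unique maximizer on $(0,\infty)$. Thus there is $\alpha_*$ such that $\varphi_{\alpha_*}\ge0$, with a unique positive zero $w_*$. Moreover, $\varphi_\alpha(w)$ is strictly decreasing in $\alpha$ for $w>0$.

Fix a small $\omega<w_*/2$. For $\alpha<\alpha_*$, let $\kappa>0$ be the minimum of $\varphi_\alpha$ on $[w_*/2,\infty)$, attained at $\bar w$. As $\alpha\uparrow\alpha_*$, we have $\kappa\to0$. So we may fix $\alpha$ such that $\varphi_\alpha\ge\kappa$ on all of $[\omega,\infty)$. Choose $\delta^2\in[\kappa\sqrt\omega,2\kappa\sqrt\omega]$ with $H$ rational, and put $\lambda_0=\kappa\delta^{-q}$.

Given $W$, let $U$ be spanned by its eigenvectors with eigenvalue at least $\omega$. Then $\sum_j\varphi_\alpha(w_j)\ge\kappa\dim U$. Writing $z=\delta y$, column $v$ costs at least

$$\kappa\min_y\big(\omega^{-1/2}\operatorname{dist}(y,U)^2+\|y-x_v\|^q\big)\ge\kappa\big(\operatorname{dist}(x_v,U)^q-o(1)\big)$$

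as $\omega\to0$.

Conversely, given $U$ with projector $P$, let $W\to\bar wP$ and take $y=Px_v$. The total cost is at most $\kappa(\Phi(U)+4N\sqrt\omega/w_*)$. Hence $V=m\alpha+\kappa(\min\Phi+o(1)N)$, which settles this case.

*Case 2: $q<1\le p$.* Let $\tau_0=q/(2-q)$ and $\ell_*=(1+\tau_0)(1-\tau_0)^{1-q}$. The function $(1+\tau)(1-\tau)^{1-q}$ has its unique maximum on $\tau<1$ at $\tau_0$. Therefore

$$\tau^2+\ell_*|1-\tau|^q\ge1,\quad\text{with equality exactly for }\tau\in\{\tau_0,1\}.\tag{18}$$

Let $\sqrt\kappa$ be a small rational and $\ell=\ell_*+\kappa\ell'$, where the constant $\ell'$ is chosen below. Take

$$A_0=\operatorname{Diag}(\alpha I,I),\qquad H_v=\sqrt\kappa\,(2s_v;u_v),\qquad\lambda_0=(3\kappa)^{1-q/2}\ell.$$

For fixed $\kappa$, let $\alpha\to\infty$ through integers. We have $V=O(N)$ uniformly in $\alpha$, so a minimizer of (9) has $\|I-Y\|_F^2=O(N/\alpha)$.

Let $E$ be the upper block of $Z-H$ at this minimizer. Then $\|E\|_{2,q}^q=O(N/\alpha^q)$. Comparison with a zero column shows that the columns of $E$ are bounded. Thus $\|E\|_{S_p}^p\le\sum_v\|E_v\|^p=O(N/\alpha^q)$. By the triangle inequality in $S_p$, imposing $Y=I$ and $E=0$ changes $V$ by $o(1)N$.

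It remains to study the constrained minimum $V_\infty$. After dividing $Z$ by $\sqrt\kappa$, its columns are $(2s_v;\tau_vu_v+y_v)$ with $y_v\perp u_v$. Put $\rho_v=\|y_v\|$ and $h_v=((1-\tau_v)^2+\rho_v^2/3)^{q/2}$. The objective is

$$f(Z)+3\kappa\ell\sum_vh_v,\qquad f(Z)=\frac2p\operatorname{Tr}(I+\kappa ZZ^T)^{p/2}.$$

By monotonicity and concavity of $\operatorname{Tr}M^{p/2}$, replacing a column by $(2s_v;u_v)$ raises $f$ by at most $15\kappa$. So at a minimizer all pairs $(\tau_v,\rho_v)$ lie in a fixed compact set.

Let $\bar Z$ have columns $(2s_v;\tau_vu_v)$. Then $\|\bar Z\|=O(1)$ and $\langle\bar Z,Z-\bar Z\rangle=0$. The function $f$ is convex because $p\ge1$, and $\nabla f(\bar Z)=2\kappa\bar Z+O(\kappa^2)$ in spectral norm. Linearizing at $\bar Z$ and expanding $f(\bar Z)$ gives

$$V_\infty\ge\frac{2m}p+\kappa\sum_v\big(12+3\tau_v^2+3\ell_*h_v\big)+\kappa^2\,\Xi-O(\kappa^3N),\tag{19}$$

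where

$$\Xi=\sum_v(3\ell'h_v-C\rho_v)-\frac{2-p}4\|\bar Z^T\bar Z\|_F^2,$$

$$\|\bar Z^T\bar Z\|_F^2=\sum_v(12+3\tau_v^2)^2+2\sum_{\text{edges }uv}(4-\tau_u\tau_v)^2.$$

By (18), each bracket in (19) is minimized exactly at $(\tau_0,0)$ and $(1,0)$. The function $\Xi$ is uniformly continuous in each pair $(\tau_v,\rho_v)$, with a modulus independent of the graph. So moving one pair to the nearer of these two points raises the right side of (19) by at most $o(\kappa^2)$. When all pairs have been moved, the right side equals the objective at the new point up to $O(\kappa^3N)$.

At any such point, let $S=\{v:\tau_v=1\}$. Since the graph is cubic, there are constants $c_1,c_2$ such that

$$\|\bar Z^T\bar Z\|_F^2=c_1N+c_2|S|+c_3\operatorname{cut}(S),\qquad c_3=(1-\tau_0)^2\big(8-(1+\tau_0)^2\big)>0.$$

Also $\sum_vh_v=(1-\tau_0)^q(N-|S|)$. Choose $\ell'$ so that the terms in $|S|$ cancel. Then

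$$V_\infty=c(\kappa)N-\frac{2-p}4c_3\kappa^2\operatorname{MaxCut}(\Gamma)+o(\kappa^2)N,$$

where $c(\kappa)$ does not depend on the graph. Fixing $\kappa$ small and then $\alpha$ large completes the proof. ∎

## References

[1] C. Lu, Z. Lin, and S. Yan, "Smoothed low rank and sparse matrix recovery by iteratively reweighted least squares minimization," *IEEE Trans. Image Process.*, 2015. arXiv:1401.7413.

[2] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.

[3] H. Xu, C. Caramanis, and S. Sanghavi, "Robust PCA via outlier pursuit," arXiv:1010.4237.

[4] M. Fornasier, H. Rauhut, and R. Ward, "Low-rank matrix recovery via iteratively reweighted least squares minimization," *SIAM J. Optim.*, 2011.

[5] K. Mohan and M. Fazel, "Iterative reweighted algorithms for matrix rank minimization," *J. Mach. Learn. Res.*, 2012.

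[6] C. Kümmerle, T. Masak, and D. Stöger, "Tight majorizations and convergence rates of nuclear norm minimization IRLS," arXiv:2608.23765.

[7] C. Kümmerle and J. Sigl, "Harmonic mean iteratively reweighted least squares for low-rank matrix recovery," *J. Mach. Learn. Res.*, 2018.

[8] C. Kümmerle and J. Maly, "Recovering simultaneously structured data via non-convex iteratively reweighted least squares," arXiv:2306.04961.

[9] G. Lerman, K. Li, T. Maunu, and T. Zhang, "Global convergence of iteratively reweighted least squares for robust subspace recovery," arXiv:2506.20533.

[10] Y. Yu and D. Schuurmans, "Rank/norm regularization with closed-form solutions: Application to subspace clustering," *UAI*, 2011.

[11] S. Deng, X. Li, and Y. Zhang, "Exact low-dimensional reformulations for regularized spectral approximation," arXiv:2608.27052.

[12] K. L. Clarkson and D. P. Woodruff, "Input sparsity and hardness for robust subspace approximation," arXiv:1510.06073.

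[13] A. Bhaskara and S. Kumar, "Low rank approximation in the presence of outliers," arXiv:1804.10696.

[14] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, 2001.

[15] A. Ene and A. Vladu, "Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares," arXiv:1902.06391.

[16] R. Bhatia and K. R. Parthasarathy, "Positive definite functions and operator inequalities," *Bull. London Math. Soc.*, 2000.

[17] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

[18] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[19] P. Berman and M. Karpinski, "On some tighter inapproximability results," *ICALP*, 1999.
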